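# An Agnostic Booster for the PAExact Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the PAExact model the learner proposes a hypothesis and receives a random example on which it errs. Such counterexamples are known to give exponentially small error when the labels agree with a concept of the class $C$. We remove this assumption. Let opt be the least error of a concept of $C$ under an arbitrary distribution of labeled examples.

We show that any polynomial time agnostic PAC-learning algorithm can be turned into an algorithm that learns from counterexamples and reaches error $(1+\alpha)\mathrm{opt}+\eta$ in time polynomial in $1/\alpha$ and $\log(1/\eta)$. Its queries are randomized hypotheses. This is necessary for random labels, and can be avoided when the label is any function of $x\in\{0,1\}^n$.

We then show that for every class of VC-dimension $V$, with unlimited computation, $d$ randomized queries give error

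$$\left(1+O\left(\sqrt{V/d}\right)\right)\mathrm{opt}+2^{-\tilde\Omega\left(\sqrt{d/V}\right)}$$

once $d/V$ exceeds a constant. If the minimum disagreement problem for $C$ is solvable in polynomial time, the same bound up to a logarithmic factor is reached in polynomial time. Finally, we show that the term $\sqrt{V/d}$ is optimal for every class with $V\ge2$.

## 1 Introduction

In this paper we study learning from random counterexamples when no concept of the class fits the labels. The Probably Almost Exact model (PAExact) of Bshouty, Jackson and Tamon [BJT02] answers an equivalence query with a point drawn from the unknown distribution, conditioned on the hypothesis being wrong. Bshouty and Gavinsky [BG02] proved that it is equivalent to the PAC model. Bshouty [B] gave a booster with deterministic hypotheses that reaches error $\eta$ with $\tilde O(V\log^3(1/\eta))$ queries, where $V$ is the sample size of a PAC-learning algorithm with constant error. Thus a learner that is shown its mistakes needs exponentially less data than one that is shown random examples.

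These results assume that the target belongs to the class. The assumption matters more here than in the PAC model. If one label in a billion is wrong, a small random sample is unaffected. But once the hypothesis is good, the wrong labels can make up nearly all of its counterexamples.

We show that the exponential advantage survives without any assumption on the labels. The guarantee we aim for is

$$\mathrm{err}(h)\le(1+\alpha)\,\mathrm{opt}+\eta \tag{1}$$

with probability at least $1-\delta$. Put $L=\lceil\log(1/\eta)\rceil$. We prove the following.

1. A class can be learned in the sense of (1), from randomized queries and in time polynomial in $1/\alpha$ and $L$, if and only if it is agnostically PAC-learnable in polynomial time (Theorem 1). For an arbitrary target function on $\{0,1\}^n$, deterministic queries suffice (Theorem 2).

2. With randomized queries and unlimited computation, every class of VC-dimension $V$ can be learned in the sense of (1) from
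$$O\left(\left(V+\log\frac1\delta\right)\left(\frac1{\alpha^2}+L^2\log^2L\right)\right)$$
queries. Given a polynomial time minimum disagreement algorithm, the learner runs in polynomial time at the cost of a factor $\log^2(2/\alpha)$ in the term $1/\alpha^2$ (Theorem 3).

3. For $V\ge2$, small $\alpha$ and $\delta$, and $\eta\le\alpha/3$, every learner needs $\Omega((V+\log(1/\delta))/\alpha^2)$ queries (Theorem 4).

The quantity $(V+\log(1/\delta))/\alpha^2$ is the usual sample size for *additive* error $\alpha$. So the same number of counterexamples gives *relative* error $\alpha$, even when opt is almost exponentially small in $1/\alpha$.

Section 2 defines the models, and Section 3 compares our results with earlier ones. Section 4 gives the polynomial time booster and Section 5 the booster with optimal dependence on $\alpha$. Section 6 proves the lower bounds. Section 7 lists open problems.

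## 2 Learning Models and Definitions

Let $C$ be a class of functions $X\to\{0,1\}$, and let $P$ be a distribution on $X\times\{0,1\}$ that is unknown to the learner. For a finite measure $\mu$ on $X\times\{0,1\}$ and a set $A\subseteq X$, write $|\mu|$ for the total mass, $\mu(A)$ for $\mu(A\times\{0,1\})$, and

$$\mathrm{err}_\mu(g,A)=\mu\{(x,y):x\in A,\ g(x)\ne y\}.$$

Let $\mathrm{err}(g)=\mathrm{err}_P(g,X)$ and $\mathrm{opt}=\inf_{f\in C}\mathrm{err}(f)$. The problem size $I$ bounds the description length of points and concepts. Logarithms are to base 2. Throughout, $0<\alpha\le1$, $0<\eta\le1/4$, $0<\delta\le1/2$ and $L=\lceil\log(1/\eta)\rceil$. We make the usual measurability assumptions.

**Equivalence query according to $P$.** The learner submits a hypothesis $h$, which may use random bits. The teacher draws $(x,y)$ from $P$, with fresh bits for $h$, until $h(x)\ne y$, and returns this pair. If $h$ has error zero, the answer is "YES". For labels given by a concept this is the query of [B97, BG02].

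**Agnostic PAC** [KSS94]. For $c\ge1$, a *$c$-agnostic learner* receives examples from any $P$ and, with probability at least $1-\delta$, outputs a circuit of error at most $c\cdot\mathrm{opt}+\varepsilon$. It is polynomial if it runs in time $\mathrm{poly}(I,1/\varepsilon,\log(1/\delta))$. The class is *agnostically PAC-learnable* if it has a polynomial 1-agnostic learner.

**Agnostic PAExact.** The class is *agnostically PAExact-learnable* if some algorithm asks equivalence queries according to $P$, runs in time $\mathrm{poly}(I,1/\alpha,L,\log(1/\delta))$, and for every $P$ outputs with probability at least $1-\delta$ a deterministic circuit that satisfies (1).

**Minimum disagreement.** This is the problem of finding a concept of $C$ with least weighted error on a given weighted list of labeled examples. When we assume that it is solvable in polynomial time, we also assume that concepts can be evaluated in polynomial time.

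A sample from a distribution $Q$ is a *$(\rho,\varepsilon)$-sample* for a family of sets if its empirical distribution $\hat Q$ satisfies

$$|\hat Q(F)-Q(F)|\le\varepsilon\max(Q(F),\rho)$$

for every $F$ in the family.

**Fact 1** [LLS01, HS11]. *Let the family have VC-dimension at most $V$, and let $0<\rho,\varepsilon,\delta\le1/2$. Then*
$$O\left(\frac{V\log(1/\rho)+\log(1/\delta)}{\rho\,\varepsilon^2}\right)$$
*independent draws form a $(\rho,\varepsilon)$-sample with probability at least $1-\delta$.*

We also use three standard bounds for such a family (see [BEHW89]). It has at most $(en/V)^V$ traces on $n\ge V$ points. Differences of two members have VC-dimension $O(V)$. Unions of at most $k\ge2$ members have VC-dimension $O(Vk\log k)$.

## 3 Previous and New Results

### 3.1 PAC and PAExact

The boosters of [BG02] and [B] need labels that are consistent with $C$. So does the algorithm of Głuch and Urbanke [GU21], which uses $V\cdot\mathrm{polylog}(1/\eta)$ queries. Angluin and Dohrn [AD17] and Braverman et al. [BL+26] study exact learning from random counterexamples, with bounds in terms of the size or the Littlestone dimension of the class. Both can be infinite when $V=1$.

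Agnostic boosting from ordinary examples is well developed [G03, KMV08, F10], and Feldman [F10] obtains error ratios close to one. But any algorithm that reads ordinary examples needs, in the worst case, a number of them that grows like $1/(\mathrm{opt}+\eta)$. Theorem 1 replaces this by a polynomial in $\log(1/\eta)$.

### 3.2 Error rate and lower bound

From $t$ ordinary examples, the optimal excess error has order $\sqrt{\mathrm{opt}\cdot V/t}+V/t$ [DL95, MQZ26]. Relative error $\alpha$ therefore costs about $V/(\alpha^2\,\mathrm{opt})$ examples. Theorem 3 removes the factor $1/\mathrm{opt}$ and adds only a term polylogarithmic in $1/\eta$. By Theorem 4, it is optimal up to a constant when $V\ge2$, $\alpha$ and $\delta$ are small, $\eta\le\alpha/3$ and $L\log L=O(1/\alpha)$.

Some dependence on $\eta$ is needed, since [B] gives classes that require $\Omega(VL)$ queries even when $\mathrm{opt}=0$. We do not claim that our term $L^2\log^2L$ is optimal.

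### 3.3 Prediction and distributed learning

In the Probabilistic Prediction model [HLW94], the boosters of [BG02, B] give predictors whose time per trial is polynomial in the logarithm of the number of trials. Corollary 2 extends this to arbitrary labels. Its mistake bound has the form of the weighted majority bound [LW94], for independent examples, but it needs only an agnostic learner and does not enumerate the class.

For data divided among several parties, Chen, Balcan and Chau [CBC16] reach a constant multiple of opt with communication logarithmic in $1/\eta$. Filmus, Mehalel and Moran [FMM22] reach opt with communication that grows linearly with the number of errors of the best concept. Corollary 3 gives ratio $1+\alpha$.

### 3.4 Ideas taken from earlier work

The repeated refinement of one hypothesis along a chain of shrinking regions comes from [B]. Reweighting the two kinds of error before calling an agnostic learner comes from reliable learning [KKM12]. Section 5 uses the promotion step of Winnow [L88], an online-to-batch argument as in [L89], and a capped vote related to the clipped vote of [GU21]. The new step is to use these tools only to *locate* a small region where the current hypothesis can be improved. The constant factors they lose then affect the size of that region and not the error ratio.

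## 4 The New Booster

Subsection 4.1 shows how to improve a given hypothesis, and Subsection 4.2 gives the full algorithm. Subsection 4.3 removes the randomness from the queries.

We prove each bound for a fixed $f\in C$ that the algorithm does not know. Letting $\mathrm{err}(f)$ decrease to opt gives the bound for opt.

### 4.1 Refining the Hypothesis

Let $h_0$ be a deterministic hypothesis, and put

$$m=\mathrm{err}(h_0),\qquad m^*=\max(m,2^{-L}).$$

The algorithm does not know these numbers. Let $P^+$ be the restriction of $P$ to the pairs with $y\ne h_0(x)$, and let $P^-=P-P^+$. Define

$$\Delta g=\{x:g(x)\ne h_0(x)\},\qquad \Gamma(F)=P^+(F)-P^-(F).$$

The *gain* $\Gamma(F)$ is the amount by which the error falls when $h_0$ is flipped on $F$. So

$$\mathrm{err}(g)=m-\Gamma(\Delta g).\tag{2}$$

For $w:X\to[0,1]$, let $Q_w$ be the distribution proportional to $P^++wP^-$.

**Lemma 1.** *If $m>0$, a draw from $Q_w$ takes at most two queries in expectation.*

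**Proof.** Ask the hypothesis that flips $h_0(x)$ with probability $w(x)/2$. The answer has law proportional to $(1-w/2)P^++(w/2)P^-$. Keep it always if $y=h_0(x)$, and with probability $1/(2-w(x))\ge1/2$ otherwise. A kept answer has law proportional to $\frac12(P^++wP^-)$. □

A "YES" to this query implies $m=0$, and then we output $h_0$. As long as our estimates are accurate, every rejection step that is repeated until success accepts with probability at least $1/2$. Hence $N$ draws cost $O(N+\log(1/\delta))$ queries with probability $1-\delta$. We abort a run that exceeds its budget, and from now on we count draws.

Let $\mathcal A$ be a polynomial $c$-agnostic learner. Suppose that we can draw from $\mu/|\mu|$, and let $R\subseteq X$. The procedure **Local**$(\mu,R)$ takes polynomially many draws and runs $\mathcal A$ on those that fall in $R$. If there are too few, it returns $h_0$. With high probability its output $g$ satisfies

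$$\mathrm{err}_\mu(g,R)\le c\cdot\mathrm{err}_\mu(f,R)+\varepsilon|\mu|.\tag{3}$$

Indeed, if $\mu(R)\le\varepsilon|\mu|$, every $g$ satisfies (3). Otherwise enough draws fall in $R$ by the Chernoff bound, and (3) follows from the guarantee of $\mathcal A$ for $\mu$ conditioned on $R$.

The idea of the booster is as follows. We look for a set $U$ of probability $O(m^*)$ outside which $h_0$ is already about as good as $f$. An additive error $\varepsilon$ in learning on $U$ then costs only $O(\varepsilon m^*)$ overall. To find $U$ we start from $X$ and halve it repeatedly. In each pass we discount the examples on which $h_0$ is right, and keep the parts of $U$ where a change looks profitable. On what remains, no change is found profitable even at the discounted price.

**Refine**$(h_0,\alpha)$

1. Set $\varepsilon\leftarrow\alpha/(17L)$ and $U\leftarrow X$.
2. Repeat at most $L$ times:
   - (a) From $Q_{1_U}$, estimate $P^-(U)/(m+P^-(U))$ within $1/20$. If the estimate is at most $3/4$, go to step 3.
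   - (b) Let $\mu=P^++\frac{2m}{P^-(U)}1_UP^-$. Set $H\leftarrow\emptyset$.
   - (c) Set $R\leftarrow U\setminus H$ and $g\leftarrow$ **Local**$(\mu,R)$. Estimate $(\mathrm{err}_\mu(h_0,R)-\mathrm{err}_\mu(g,R))/|\mu|$ within $\varepsilon$. If the estimate exceeds $2\varepsilon$, add $\Delta g\cap R$ to $H$ and repeat (c).
   - (d) Set $U\leftarrow H$.
3. Set $g\leftarrow$ **Local**$(P^++1_UP^-,U)$. Return the hypothesis that equals $g$ on $U$ and $h_0$ elsewhere.

In the next two claims we assume that all estimates are accurate and that all calls to **Local** satisfy (3).

**Claim 4.1.** *In step 2(b), $\mu\le P$ and $|\mu|=3m$, and we can draw from $\mu/|\mu|$. In each pass, step 2(c) adds fewer than $1/\varepsilon$ sets, and $P^-(H)\le P^-(U)/2$.*

**Claim 4.2.** *The set $R=U\setminus H$ discarded in step 2(d) satisfies*
$$\mathrm{err}_P(h_0,R)\le c\cdot\mathrm{err}_P(f,R)+12\varepsilon m.$$

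**Proof of Claim 4.1.** The ratio in step 2(a) exceeds $7/10$, so $P^-(U)>2m$ and $\mu\le P$. The two parts of $\mu$ have masses $m$ and $2m$. To draw from $\mu/|\mu|$, with probability $1/3$ draw from $Q_0=P^+/m$. Otherwise draw from $Q_{1_U}$ until $y=h_0(x)$.

The sets $F=\Delta g\cap R$ added to $H$ are disjoint, and each satisfies

$$P^+(F)-\frac{2m}{P^-(U)}P^-(F)=\mathrm{err}_\mu(h_0,R)-\mathrm{err}_\mu(g,R)>3\varepsilon m.$$

Summing over these sets and using $P^+(H)\le m$ gives the remaining assertions. □

**Proof of Claim 4.2.** The last $g$ of the pass has $\mathrm{err}_\mu(h_0,R)\le\mathrm{err}_\mu(g,R)+3\varepsilon|\mu|$. By (3),

$$\mathrm{err}_P(h_0,R)=\mathrm{err}_\mu(h_0,R)\le c\cdot\mathrm{err}_\mu(f,R)+4\varepsilon|\mu|.$$

Now use $\mu\le P$ and $|\mu|=3m$. □

**Lemma 2.** *The procedure* **Refine** *runs in polynomial time, and with probability at least $1-\delta$ its output satisfies*
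$$\mathrm{err}(h)\le c\cdot\mathrm{err}(f)+\alpha m^*.\tag{4}$$

**Proof.** There are $O(L/\varepsilon)$ estimates and calls to **Local**, and we divide $\delta$ among them. If step 3 is reached from step 2(a), the ratio there is at most $4/5$, so $P^-(U)\le4m$. Otherwise $L$ passes were completed, and $P^-(U)\le2^{-L}$. In both cases the measure in step 3 has mass at most $5m^*$, and it equals $P$ on $U$. Hence

$$\mathrm{err}_P(g,U)\le c\cdot\mathrm{err}_P(f,U)+5\varepsilon m^*.$$

The final $U$ and the at most $L$ discarded sets partition $X$. By Claim 4.2, the total error is at most $c\cdot\mathrm{err}(f)+(12L+5)\varepsilon m^*$. □

### 4.2 The Algorithm and its Analysis

**Boost**$(\alpha,\eta)$

1. Set $h\leftarrow0$.
2. Repeat $L$ times: $h\leftarrow$ **Refine**$(h,1/2)$.
3. Output **Refine**$(h,\alpha/2)$.

**Theorem 1.** *Suppose that $C$ has a polynomial $c$-agnostic learner. Then* **Boost** *asks randomized queries, runs in time $\mathrm{poly}(I,1/\alpha,L,\log(1/\delta))$, and with probability at least $1-\delta$ outputs a deterministic hypothesis of error at most $(1+\alpha)c\cdot\mathrm{opt}+\eta$. Moreover, a class is agnostically PAExact-learnable if and only if it is agnostically PAC-learnable.*

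**Proof.** Allow failure probability $\delta/(3L)$ for each call in step 2, and $\delta/3$ each for the last call and for the query budget. Let $e_j$ be the error after $j$ calls. By (4) and induction,

$$e_j\le2c\cdot\mathrm{err}(f)+2^{-j}\qquad(0\le j\le L).$$

The last call therefore gives error at most

$$c\cdot\mathrm{err}(f)+\frac\alpha2\left(2c\cdot\mathrm{err}(f)+2^{-L}\right)\le(1+\alpha)c\cdot\mathrm{err}(f)+\eta.$$

Each call adds polynomially many gates to the circuit of the previous hypothesis, whose value is computed only once. So all circuits have polynomial size.

The case $c=1$ gives one direction of the equivalence. For the other, run the PAExact learner with $\alpha=\eta=\varepsilon/4$, and answer each query by drawing examples until it errs. If this does not happen within a suitable polynomial number of draws, then with high probability the query has error at most $\varepsilon/4$. By Markov's inequality, at least half of the settings of its random bits give error at most $\varepsilon/2$. Testing $O(\log(1/\delta))$ random settings finds one with error at most $\varepsilon$. □

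### 4.3 Deterministic Hypotheses

**Theorem 2.** *Let $X=\{0,1\}^n$, and let the labels be $y=\varphi(x)$ for an arbitrary function $\varphi$. If $C$ has a polynomial $c$-agnostic learner, then the error bound of Theorem 1 can be reached in polynomial time with deterministic queries.*

**Proof.** The only randomized query in **Refine** is the one that Lemma 1 uses for $Q_{1_U}$. It tosses a fair coin between $h_0$ and $h_1=h_0\oplus1_U$. Let $d_0$ bound the number of such queries in **Boost**, and put $\tau=(\delta/d_0)^2$.

Each time $U$ is assigned, in step 1 or 2(d), we first remove heavy points. Draw counterexamples to $h_0$ and to $h_1$, enough to estimate the probability of every point in both answer distributions within $\tau/4$. Fact 1 for singletons shows that polynomially many suffice. If a point $x$ has frequency at least $\tau/2$ for $h_b$, redefine $h_0(x)=\varphi(x)$, remove $x$ from $U$, charge $b$, and repeat.

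Both hypotheses are now right on $x$. Neither error increases, and the error of $h_b$ is multiplied by at most $1-\tau/4$. If some $b$ is charged $\lceil4L/\tau\rceil$ times for one assignment of $U$, then $\mathrm{err}(h_b)\le\eta$, and the whole algorithm outputs $h_b$. It also outputs any query that is answered "YES". Otherwise the removals stop, and no point has probability more than $\tau$ in either answer distribution.

The proof of Lemma 2 remains valid. The removals only decrease $m$, $P^-(U)$ and the errors on discarded sets, and the output is correct on removed points.

Now replace the coin by a fresh random affine function $s:\{0,1\}^n\to\{0,1\}$, and ask the deterministic hypothesis $x\mapsto h_{s(x)}(x)$. Let $M_b(x)=\mathrm{err}_P(h_b,\{x\})$, $M_s(x)=M_{s(x)}(x)$ and $\bar e=(|M_0|+|M_1|)/2$. The values of $s$ are uniform and pairwise independent, so $E|M_s|=\bar e$ and

$$\mathrm{Var}|M_s|=\frac14\sum_x(M_0(x)-M_1(x))^2\le\frac\tau4\left(|M_0|^2+|M_1|^2\right)\le\tau\bar e^2.$$

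The randomized query has answer law $E[M_s/\bar e]$. The new one has law $E[M_s/|M_s|]$, with the answer "YES" when $|M_s|=0$. Their $\ell_1$ distance is at most

$$E\left|1-\frac{|M_s|}{\bar e}\right|\le\sqrt\tau.$$

Over $d_0$ queries this adds at most $\delta$ to the failure probability. The frequency estimates can be made to add at most another $\delta$. Rescaling $\delta$ completes the proof. □

## 5 A Booster with Optimal Dependence on α

Let $C$ have VC-dimension $V\ge1$. We keep the notation of Subsection 4.1 and put

$$\mathcal F=\{\Delta g:g\in C\},\qquad F^*=\Delta f,\qquad p(F)=P^+(F)/m.$$

The family $\mathcal F$ has VC-dimension $V$.

**Refine** is wasteful in two ways. A discarded point never returns, so the losses of the $L$ passes add up. Also, every pass needs accurate estimates. In the new procedure a point is discarded only if it is missed in more than a quarter of the rounds, and each round needs estimates only up to a constant factor. Accurate estimates are made once, after the region has been found.

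### 5.1 Locating the Region

For a weight function $w$, let

$$W=\int w\,dP^-,\qquad q(F)=\frac1{m+W}\int_Fw\,dP^-.$$

Thus $q(F)$ is the $Q_w$-probability that $x\in F$ and $y=h_0(x)$. We think of it as the cost of $F$. The first procedure finds a set of constant cost that contains almost all of the $p$-mass of an unknown cheap member of $\mathcal F$.

**Cover**$(R,w,\theta)$

1. From $Q_w$, draw a $(\theta/36,1/2)$-sample for estimating $q(F\cap R)$, $F\in\mathcal F$. Let $\mathcal G$ consist of the sets $F\cap R$ with $\hat q(F\cap R)\le\theta/24$. If $\mathcal G$ is empty, return $\emptyset$.
2. From $p$, draw a $(\theta,1/2)$-sample for the differences of two members of $\mathcal G$. Let $\mathcal G'$ contain one member of $\mathcal G$ for each trace on this sample. Give each member of $\mathcal G'$ one vote.
3. Let $N=\lceil\theta^{-1}\ln(3|\mathcal G'|/\delta)\rceil$. For $t=1,\dots,N$:
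   - Let $H_t$ be the set of $x$ such that the members containing $x$ hold at least a $\theta$ fraction of all votes.
   - Draw $x_t$ from $p$. If $x_t\notin H_t$, double the votes of every member containing $x_t$.
4. Return the set $H$ of points that lie in at least half of the $H_t$.

The second procedure calls **Cover** with changing weights. Put $\lambda=2^{-12}$.

**Capture**$(R,\beta)$

1. Set $w_1\equiv\lambda2^{-L}$.
2. For $j=1,\dots,4L$: let $B_j\leftarrow$ **Cover**$(R,w_j,\beta/36)$. Set $w_{j+1}=\min(2w_j,\lambda)$ on $B_j$, and $w_{j+1}=w_j/2$ elsewhere.
3. Return the set $A$ of points that lie in at least $3L$ of the $B_j$.

**Claim 5.1.** *For $\theta\le1/2$,* **Cover** *takes $O((V\log(1/\theta)+\log(1/\delta))/\theta)$ draws. With probability at least $1-\delta$ it returns $H\subseteq R$ such that*

*(a) $q(H)\le1/6$, and*

*(b) if $q(F^*\cap R)\le\theta/36$, then $p((F^*\cap R)\setminus H)\le9\theta$.*

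**Claim 5.2.** *Suppose that minimum disagreement is solvable in polynomial time. Then a set satisfying (a) and (b) can be found in polynomial time, with probability at least $1-\delta$, from the sample of step 1 and a sample from $p$ of size*
$$O\left(V\theta^{-2}\log^2(1/\theta)+\theta^{-1}\log(1/\delta)\right).$$
*One sample from $p$ serves all calls with the same $R$ and $\theta$.*

**Claim 5.3.** *Suppose that all the sets $B_j$ satisfy (a) and (b). Then $A\subseteq R$ and $P^-(A)\le2^{14}m^*$. If also $P^-(F^*\cap R)\le2\beta m$, then $P^+((F^*\cap R)\setminus A)\le\beta m$.*

**Proof of Claim 5.1.** Allow failure probability $\delta/3$ for each of the two samples. By Fact 1 and the bound on traces,

$$\ln|\mathcal G'|=O(V\log(1/\theta)+\log(1/\delta)).$$

This gives the number of draws.

Every $G\in\mathcal G$ has $q(G)\le\theta/12$, since otherwise $\hat q(G)\ge q(G)/2>\theta/24$. So the fraction of votes held by members containing $x$ has $q$-integral at most $\theta/12$. Markov's inequality gives $q(H_t)\le1/12$ for every $t$, and then $q(H)\le1/6$. This is (a).

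Under the assumption of (b), $\hat q(F^*\cap R)\le\theta/24$, so $F^*\cap R\in\mathcal G$. Let $G\in\mathcal G'$ have the same trace. The set $(F^*\cap R)\setminus G$ contains no sample point, so its $p$-measure is at most $\theta$.

Let $M$ count the $t$ with $x_t\in G\setminus H_t$. Then $G$ ends with $2^M$ votes. The total number of votes grows by a factor of at most $1+\theta$ in each step. Hence

$$2^M\le|\mathcal G'|e^{\theta N}.$$

Put $p_t=p(G\setminus H_t)$. Given the past, step $t$ multiplies $2^{-M}$ by a factor with expectation $1-p_t/2\le e^{-p_t/2}$. Therefore $E[2^{-M}e^{\sum_tp_t/2}]\le1$. With probability at least $1-\delta/3$,

$$\frac12\sum_tp_t\le M\ln2+\ln\frac3\delta\le\ln\frac{3|\mathcal G'|}\delta+\theta N\le2\theta N.$$

A point outside $H$ lies outside more than half of the $H_t$. So $p(G\setminus H)\le\frac2N\sum_tp_t\le8\theta$, and (b) follows. □

**Proof of Claim 5.2.** From $p$, draw a $(\theta,1/2)$-sample for the sets $(F^*\cap R)\setminus H$, where $H$ ranges over unions of at most $1/\theta$ members of $\mathcal F$. This family has VC-dimension $O(V\theta^{-1}\log(1/\theta))$ and does not depend on $w$. Fact 1 gives the sample size.

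Start with $H=\emptyset$. As long as some $F\in\mathcal F$ has

$$\hat p((F\cap R)\setminus H)-24\,\hat q(F\cap R)>\theta,$$

add $F\cap R$ to $H$. Maximizing the left side is a minimum disagreement problem on the sample points that it counts.

The first terms of the added sets sum to at most one. So fewer than $1/\theta$ sets are added, and their $\hat q$-values sum to at most $1/24$. Each added set has $q\le2\hat q+\theta/36$. Hence $q(H)\le1/12+1/36\le1/6$.

Under the assumption of (b), $\hat q(F^*\cap R)\le\theta/24$. The stopping rule then gives $\hat p((F^*\cap R)\setminus H)\le2\theta$, and so $p((F^*\cap R)\setminus H)\le4\theta$. □

**Proof of Claim 5.3.** Each $B_j$ is contained in $R$, and hence so is $A$. Let $W_j=\int w_j\,dP^-$. By (a),

$$W_{j+1}\le\frac{W_j}2+\frac32\int_{B_j}w_j\,dP^-\le\frac{3W_j+m}4.$$

Since $W_1\le2^{-L}$, we have $W_j\le m^*$ for all $j$.

Let $x\in A$. The integer $\log(w_j(x)/\lambda)$ starts at $-L$, never exceeds $0$, and decreases at most $L$ times. So it increases at most $2L$ times. As $x$ lies in at least $3L$ of the $B_j$, there are at least $L$ rounds with $w_j(x)=\lambda$. Therefore

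$$\lambda L\,P^-(A)\le\sum_{j=1}^{4L}W_j\le4Lm^*,$$

which is the first bound.

Now suppose that $P^-(F^*\cap R)\le2\beta m$, and put $\theta=\beta/36$. In every round $q(F^*\cap R)\le2\lambda\beta\le\theta/36$, so (b) applies. A point outside $A$ is missed by more than a quarter of the $B_j$. Hence $p((F^*\cap R)\setminus A)\le4\cdot9\theta=\beta$. □

### 5.2 The Algorithm and its Analysis

We apply **Capture** at the scales $1/2,1/4,\dots$. At each scale, either $f$ has no advantage over $h_0$ on what remains, or the bound on its possible advantage is halved. Put $K=2^{14}+1$.

**Refine2**$(h_0,\alpha)$

1. Set $k\leftarrow\lceil\log(2/\alpha)\rceil$ and $R_0\leftarrow X$.
2. For $i=1,\dots,k$: let $A_i\leftarrow$ **Capture**$(R_{i-1},2^{-i})$ and $R_i\leftarrow R_{i-1}\setminus A_i$.
3. For $i=1,\dots,k$: let $\varepsilon_i=\alpha2^{3i/4}/(216K)$. From $Q_{1_{A_i}}$, draw a $(2^{-i},\varepsilon_i)$-sample for estimating
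$$u^\pm(F)=\frac{P^\pm(F\cap A_i)}{m+P^-(A_i)},\qquad F\in\mathcal F.$$
Choose $F_i\in\mathcal F\cup\{\emptyset\}$ that maximizes the score
$$S(F)=\frac{\hat u^+(F)}{1+\varepsilon_i}-\frac{\hat u^-(F)}{1-\varepsilon_i}.$$
4. Return $h_0$ flipped on $\bigcup_i(F_i\cap A_i)$.

Since $2^k\le4/\alpha$, we have $\varepsilon_i\le1/2$. The maximization in step 3 is a minimum disagreement problem.

**Lemma 3.** *With probability at least $1-\delta$,* **Refine2** *returns $h$ with $\mathrm{err}(h)\le\mathrm{err}(f)+\alpha m^*$. The number of draws is*
$$O\left(\frac{V+\log(1/\delta)}{\alpha^2}+\frac L\alpha\left(V\log\frac2\alpha+\log\frac L\delta\right)\right).\tag{5}$$
*If minimum disagreement is solvable in polynomial time, the version that uses Claim 5.2 runs in polynomial time and takes $O(V\alpha^{-2}\log^2(2/\alpha))$ draws in addition to (5).*

**Proof.** At scale $i$, give each call to **Cover** failure probability of order $2^{-i}\delta/L$. Give the sample of step 3, and the shared sample of Claim 5.2 if it is used, failure probability of order $2^{-i}\delta$. With suitable constants the total is at most $\delta$. Assume that nothing fails.

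Let $i^*$ be the first $i\in\{0,\dots,k\}$ with $\Gamma(F^*\cap R_i)\le0$, or $k$ if there is none. We show by induction that

$$P^+(F^*\cap R_i)\le2^{-i}m\qquad(0\le i\le i^*).$$

This is clear for $i=0$. For $1\le i\le i^*$, the gain of $F^*\cap R_{i-1}$ is positive, so

$$P^-(F^*\cap R_{i-1})<P^+(F^*\cap R_{i-1})\le2\cdot2^{-i}m.\tag{6}$$

Claim 5.3 now gives the induction step. In both cases of the definition of $i^*$ we get

$$\Gamma(F^*\cap R_{i^*})\le\alpha m/2.\tag{7}$$

Next fix $i$, and write $\rho=2^{-i}$ and $\varepsilon=\varepsilon_i$. From $|\hat u^\pm-u^\pm|\le\varepsilon(u^\pm+\rho)$ and $\varepsilon\le1/2$, every $F$ satisfies

$$u^+-u^--\varepsilon(2u^++4u^-+3\rho)\ \le\ S\ \le\ u^+-u^-+3\varepsilon\rho.$$

If $i\le i^*$, then (6) gives $u^\pm(F^*)\le2\rho$. Since $S(F_i)\ge S(F^*)$, the value of $u^+-u^-$ at $F_i$ is at least its value at $F^*$ minus $18\varepsilon\rho$. If $i>i^*$, comparison with $\emptyset$ shows that this value is at least $-3\varepsilon\rho$.

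By Claim 5.3, $m+P^-(A_i)\le Km^*$. So the loss in gain at scale $i$ is at most

$$18\varepsilon\rho Km^*=\alpha2^{-i/4}m^*/12.$$

The $A_i$ are disjoint, and $\sum_{i\ge1}2^{-i/4}<6$. With (7) we obtain

$$\Gamma(\Delta h)\ge\sum_{i=1}^{i^*}\Gamma(F^*\cap A_i)-\frac{\alpha m^*}2\ge\Gamma(F^*)-\alpha m^*.$$

By (2), this is the error bound.

By Fact 1, step 3 takes $O((Vi+\log(1/\delta))2^{-i/2}/\alpha^2)$ draws at scale $i$. These sum to the first term of (5). By Claim 5.1, step 2 takes $O(L2^i(Vi+\log(L/\delta)))$ draws at scale $i$. These sum to the second term. The shared sample of Claim 5.2 has size $O(Vi^24^i+2^i\log(1/\delta))$ at scale $i$, which gives the last assertion. □

We can now prove the main result. Put $V_\delta=V+\log(1/\delta)$.

**Theorem 3.** *Let $C$ have VC-dimension $V\ge1$.*

*(a) There is an algorithm that, for every $P$, asks*
$$O\left(V_\delta\left(\alpha^{-2}+L^2\log^2L\right)\right)$$
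*randomized queries and with probability at least $1-\delta$ outputs a deterministic hypothesis satisfying (1).*

*(b) If minimum disagreement for $C$ is solvable in polynomial time, the same guarantee is reached in polynomial time with*
$$O\left(V_\delta\left(\alpha^{-2}\log^2(2/\alpha)+L^2\log^2L\right)\right)$$
*randomized queries.*

**Proof.** Run **Boost** with **Refine2** in place of **Refine**. Lemma 3 gives (4) with $c=1$, so the proof of Theorem 1 gives (1).

By (5), the first $L$ calls take $O(L^2(V+\log(L/\delta)))$ draws in total. The last call takes

$$O\left(V_\delta\left(\frac1{\alpha^2}+\frac L\alpha\log\frac{2L}\alpha\right)\right)$$

draws. Since $\log(2L/\alpha)\le\log(2L^2)+1/(\alpha L)$,

$$\frac L\alpha\log\frac{2L}\alpha\le\frac{L\log(2L^2)}\alpha+\frac1{\alpha^2}=O\left(\frac1{\alpha^2}+L^2\log^2L\right).$$

This proves (a). The last assertion of Lemma 3 gives (b). □

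Solving for $\alpha$ and $\eta$ gives the error rate.

**Corollary 1.** *Let $r=d/V_\delta$ exceed a suitable absolute constant. With unlimited computation, $d$ randomized queries give, with probability at least $1-\delta$,*
$$\mathrm{err}(h)\le\left(1+O(1/\sqrt r)\right)\mathrm{opt}+2^{-\Omega(\sqrt r/\log r)}.$$

**Corollary 2.** *Let $C$ be agnostically PAC-learnable, and let the number $t\ge4$ of trials be given. On independent examples from any $P$, some randomized predictor makes at most*
$$(1+\alpha)\,\mathrm{opt}\cdot t+\mathrm{poly}(I,1/\alpha,\log t)$$
*mistakes in expectation. It uses $\mathrm{poly}(I,1/\alpha,\log t)$ memory and time per trial, and it changes its state only after a mistake.*

**Proof.** Run the algorithm of Theorem 1 with $\eta=\delta=1/t$. Predict with the current query until it errs. The example on which it errs has the law of the teacher's answer. After the algorithm halts, predict with its output. Each query costs at most one mistake, and the expected error of the output is at most $(1+\alpha)\mathrm{opt}+2/t$. □

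**Corollary 3.** *Let $P$ be uniform on a labeled data set that is divided among parties with a common board and common random bits. They can agree on a hypothesis satisfying (1), with probability at least $1-\delta$, by posting $O(V_\delta(\alpha^{-2}+L^2\log^2L))$ examples, and one number per party for each query.*

**Proof.** All parties simulate the algorithm of Theorem 3(a). For each query, every party posts the total error of the query on its share. One party is chosen with probability proportional to these numbers, and it posts a counterexample drawn from its share. □

## 6 Lower Bounds

The first lower bound holds for each class separately and at each noise level.

**Theorem 4.** *Let $C$ have VC-dimension $V\ge2$. Let $0<\nu\le1/3$, $\alpha\le1/27$, $\delta\le1/8$ and $\eta\le\alpha\nu$. Suppose that an algorithm asks at most $d$ randomized queries and satisfies (1) with probability at least $1-\delta$ for every $P$ with $\mathrm{opt}=\nu$. Then $d=\Omega(V_\delta/\alpha^2)$.*

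**Proof.** We use the distributions of the classical bound [DL95], and show that no query can concentrate on one of their points. Let $x_0,\dots,x_k$ be shattered, where $k=V-1$. Put $\gamma=9\alpha\le1/3$ and $b=2\nu/(1-\gamma)\le1$.

For $\sigma\in\{0,1\}^k$, the distribution $P_\sigma$ gives $x_0$ mass $1-b$ and label $0$. It gives each other $x_i$ mass $b/k$, and label $\sigma_i$ with probability $(1+\gamma)/2$. Then $\mathrm{opt}=\nu$. For a hypothesis $h$, put $\xi_\sigma=\frac1k\sum_{i=1}^k\Pr[h(x_i)\ne\sigma_i]$. We have

$$\mathrm{err}(h)\ge\nu+b\gamma\xi_\sigma\ge(1+2\gamma\xi_\sigma)\nu.$$

So (1) implies $\xi_\sigma<1/8$.

Fix a query, and let $Q$ and $Q'$ be its answer laws under $P_\sigma$ and $P_{\sigma'}$. The ratio $z=P_{\sigma'}/P_\sigma$ lies in $[1/2,2]$, satisfies $|z-1|\le3\gamma$, and $Q'=zQ/E_Qz$. Hence

$$\mathrm{KL}(Q\|Q')=\ln E_Qz-E_Q\ln z\le E_Q[z-1-\ln z]\le9\gamma^2\,Q(z\ne1).\tag{8}$$

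Whatever the query is, each of $x_1,\dots,x_k$ contributes between $b(1-\gamma)/(2k)$ and $b(1+\gamma)/(2k)$ to its error. So each is returned with probability at most $2/k$.

Let $\sigma$ and $\sigma'$ differ in one coordinate. By (8) and the chain rule, the divergence between the two transcripts is at most $18\gamma^2d/k$. Suppose that $d\le k/(144\gamma^2)$. Then Pinsker's inequality bounds their total variation distance by $1/4$. Averaging over $\sigma$ and the coordinates gives $E\xi_\sigma\ge3/8$. So for some $\sigma$ we have $\Pr[\xi_\sigma\ge1/8]\ge1/4>\delta$, a contradiction. Thus $d>k/(144\gamma^2)$.

Now let $\sigma$ and $\sigma'$ be complementary. Then $\xi_\sigma+\xi_{\sigma'}=1$, so no output succeeds for both. By (8), the transcripts have divergence at most $9\gamma^2d$. The Bretagnolle–Huber inequality (see [T09]) says that the two error probabilities of a test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $2\delta\ge\frac12e^{-9\gamma^2d}$, and $d\ge\ln(1/(4\delta))/(9\gamma^2)$. The two bounds on $d$ give the theorem. □

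The second lower bound shows that Theorem 2 does not extend to random labels.

**Theorem 5.** *Let $C$ contain two different concepts, and let $0<\nu<1/2$. For every algorithm that asks only deterministic queries, there is a $P$ with $\mathrm{opt}=\nu$ on which the output has error at least $1/2$ with probability at least $1/2$.*

**Proof.** Put all the mass on a point $x$ where the two concepts differ, and let $\Pr[y=1]$ be either $\nu$ or $1-\nu$. In both cases a deterministic query $h$ is answered by $(x,1-h(x))$. So the output has the same law in both cases. Its two errors sum to one. □

## 7 Open Problems

1. Can the factor $\log^2(2/\alpha)$ be removed from Theorem 3(b)?
2. Can the query bound of Theorem 3(a) be reached with deterministic hypotheses when the labels are a function of the point?
3. Theorem 1 calls the agnostic learner many times. Given an arbitrary polynomial agnostic learner, can the number of queries be brought close to its sample size at accuracy $\alpha$?

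## References

[AD17] D. Angluin and T. Dohrn. The power of random counterexamples. ALT, 2017.

[B] N. H. Bshouty. A booster for the PAExact model. Manuscript, Technion.

[B97] N. H. Bshouty. Exact learning of formulas in parallel. *Machine Learning* 26, 1997.

[BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* 36, 1989.

[BG02] N. H. Bshouty and D. Gavinsky. PAC = PAExact and other equivalent models in learning. FOCS, 2002.

[BJT02] N. H. Bshouty, J. Jackson and C. Tamon. Exploring learnability between exact and PAC. COLT, 2002.

[BL+26] M. Braverman, R. Livni, Y. Mansour, S. Moran and K. Nissim. Learning from equivalence queries, revisited. arXiv:2604.04535, 2026.

[CBC16] S.-T. Chen, M.-F. Balcan and D. H. Chau. Communication efficient distributed agnostic boosting. AISTATS, 2016.

[DL95] L. Devroye and G. Lugosi. Lower bounds in pattern recognition and learning. *Pattern Recognition* 28, 1995.

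[F10] V. Feldman. Distribution-specific agnostic boosting. ICS, 2010.

[FMM22] Y. Filmus, I. Mehalel and S. Moran. A resilient distributed boosting algorithm. ICML, 2022.

[G03] D. Gavinsky. Optimally-smooth adaptive boosting and application to agnostic learning. *JMLR* 4, 2003.

[GU21] G. Głuch and R. Urbanke. Adversarial robustness: what fools you makes you stronger. arXiv:2102.05475, 2021.

[HLW94] D. Haussler, N. Littlestone and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation* 115, 1994.

[HS11] S. Har-Peled and M. Sharir. Relative (p, ε)-approximations in geometry. *Discrete & Computational Geometry* 45, 2011.

[KKM12] A. T. Kalai, V. Kanade and Y. Mansour. Reliable agnostic learning. *JCSS* 78, 2012.

[KMV08] A. T. Kalai, Y. Mansour and E. Verbin. On agnostic boosting and parity learning. STOC, 2008.

[KSS94] M. Kearns, R. Schapire and L. Sellie. Toward efficient agnostic learning. *Machine Learning* 17, 1994.

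[L88] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.

[L89] N. Littlestone. From on-line to batch learning. COLT, 1989.

[LLS01] Y. Li, P. M. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. *JCSS* 62, 2001.

[LW94] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation* 108, 1994.

[MQZ26] M. E. Mathiasen, J. Qian and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

[T09] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
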